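# Transportation inequalities under uniform metric for stochastic heat equations with nowhere bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a transportation inequality under the uniform metric does not require the solution of a multiplicative stochastic heat equation to be bounded. The equation is posed on $[0,T]\times[0,1]^d$, $d\ge3$, with Lipschitz drift and initial value, and with a $C_b^3$ diffusion coefficient bounded away from zero. The noise is white in time, and its spatial covariance is at most $|x|^{-2}\ell(|x|)$ near the origin, for a nondecreasing Dini function $\ell$. This class reaches Dalang's existence threshold and contains noises for which the solution is unbounded on every open set. We prove the $T_p$ inequality under the uniform metric for every $1\le p<2$, and the bound $W_2^2\le C_\epsilon(H+H^{1-\epsilon})$. We also prove that the Lamperti transform of the solution differs from the Gaussian solution by a continuous field.

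## 1. Introduction

Let $D=[0,1]^d$ and $D_T=[0,T]\times D$. This paper concerns transportation inequalities for the equation

$$
\partial_tu=\Delta u+\sigma(u)\dot F+b(u),\qquad u|_{\partial D}=0,\qquad u(0,\cdot)=u_0. \tag{1.1}
$$

We impose the following conditions on the data.

- **(C1)** The functions $b$ and $u_0$ are Lipschitz, and $u_0=0$ on $\partial D$.
- **(C2)** The function $\sigma$ and its first three derivatives are continuous and bounded, and $\inf\sigma>0$.

The centered Gaussian noise $F$ has covariance $\delta(t-s)f(x-y)$. Here $f\ge0$ is locally integrable, continuous off the origin, and the Fourier transform of a nonnegative tempered measure $\mu$. Our hypothesis on the noise is the following.

- **(H)** $d\ge3$, and there is a nondecreasing $\ell:(0,1]\to(0,\infty)$ such that
$$
f(x)\le |x|^{-2}\ell(|x|)\quad(0<|x|\le1),\qquad \int_0^1\ell(r)\frac{dr}r<\infty .
$$

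For $d\ge 3$, Dalang's existence condition [4] reads $\int_{|x|\le1}|x|^{2-d}f(x)dx<\infty$. Thus (H) is exactly Dalang's condition when $f(x)\asymp|x|^{-2}\ell(|x|)$ with $\ell$ nondecreasing. For example, the covariance

$$
f_q(x)=\int_0^{1/2}e^{-|x|^2/s}\frac{ds}{s^2|\log s|^{q}}\asymp |x|^{-2}\big|\log|x|\big|^{-q}\qquad(x\to0) \tag{1.2}
$$

satisfies (H) if and only if $q>1$.

Let $G$ be the Dirichlet heat kernel of $D$. Under these assumptions, the Picard iteration of [4] gives a unique predictable field with bounded second moments such that

$$
u(t,x)=G_tu_0(x)+\int_0^t\!\!\int_DG_{t-s}(x,y)\big[\sigma(u(s,y))F(ds,dy)+b(u(s,y))\,dy\,ds\big].
$$

We write $Z$ for the Gaussian solution obtained with $\sigma=1$, $b=0$ and $u_0=0$.

The solution need not be bounded, so we regard its law $P$ as a measure on $L^2(D_T)$. On this space the uniform metric $\|u-v\|_\infty=\operatorname{ess\,sup}_{D_T}|u-v|$ is lower semicontinuous and takes values in $[0,\infty]$. For a probability measure $Q$ on $L^2(D_T)$, put

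$$
W_p(Q,P)=\inf_\pi\Big(\int\|u-v\|_\infty^p\,\pi(du,dv)\Big)^{1/p},\qquad H(Q|P)=\int\log\frac{dQ}{dP}\,dQ .
$$

The infimum runs over the couplings of $Q$ and $P$, and $H(Q|P)=\infty$ unless $Q\ll P$. The inequality $T_p$ states that $W_p(Q,P)\le\sqrt{2CH(Q|P)}$ for all $Q$.

Talagrand [16] proved $T_2$ for Gaussian measures. Feyel and Üstünel [9] extended it to Wiener space, and Djellout, Guillin and Wu [6] treated diffusions by a Girsanov coupling. For heat equations under the uniform metric, $T_2$ is due to Khoshnevisan and Sarantsev [12] for additive noise and to Shang and Zhang [15] for multiplicative white noise. Shang and Wang [14] proved it for (1.1) with bounded Lipschitz $\sigma$, assuming $\int(1+|\xi|^2)^{-\eta}\mu(d\xi)<\infty$ for some $\eta<1$. That condition excludes every $f_q$. Later work covers weighted metrics on the line [13] and invariant measures [17]. In these results for heat equations the solution is continuous.

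Near Dalang's threshold, continuity fails. Foondun and Khoshnevisan [10] found additive equations whose solutions are unbounded on every open set. Chen, Huang, Khoshnevisan and Kim [3] constructed nonlinear examples.

We ask whether a transportation inequality under the uniform metric survives when the solution itself is unbounded. For additive noise it does, because Cameron–Martin shifts of $Z$ are bounded. For multiplicative noise, a bounded shift changes the coefficient in front of an unbounded field, and bounds on that coefficient cannot settle the question (Remark 3.5).

Under (C1), (C2) and (H), we prove that $T_p$ holds for all $1\le p<2$. At $p=2$ we obtain the inequality with an arbitrarily small loss in the exponent for small entropy. We do not prove $T_2$ itself. Behind these results is the fact that

$$
\int_0^{u(t,x)}\frac{da}{\sigma(a)}-Z(t,x)
$$

has a continuous version, although for $f=f_q$ with $1<q\le2$ both terms are unbounded on every open set.

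We follow the process $s\mapsto G_{t-s}u(s,\cdot)(x)$ and replace $\sigma$ by an effective coefficient that depends on the scale. This idea comes from Dunlap and Gu [7] and from Dunlap, Hairer and Li [8]. The latter identify the limiting one-point law for an attenuated noise with covariance $|x|^{-2}$, and equation (2.7) below appears in their work. Our main new estimate is Proposition 2.3. It controls the error of this replacement, and its change under a Girsanov drift, in moments high enough to take a supremum over all points.

Section 2 contains the moment estimates. The main results are stated and proved in Section 3. The Appendix collects the heat kernel bounds.

## 2. Stochastic integrals and moment estimates

### 2.1. Stochastic integrals on blocks of scales

Let $\mathcal H$ be the Hilbert space with inner product $\langle\phi,\psi\rangle=\iint\phi(y)\psi(y')f(y-y')\,dy\,dy'$. Integrals against $F$ can be written as $\int\langle\phi_s,dB_s\rangle$, where $B$ is a cylindrical Brownian motion on $\mathcal H$ [5]. Functions on $D$ are extended by zero, $(\phi,\psi)=\int_D\phi\psi$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

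Since $f\ge0$, the bound $|\phi|\le\psi$ implies $\|\phi\|_{\mathcal H}\le\|\psi\|_{\mathcal H}$. We use Burkholder's inequality with constant $C\sqrt p$.

For $n\ge0$ define

$$
r_n=2^{-2^n},\qquad p_n=4(d+1)2^n,\qquad \ell_n=\max_{0\le j\le n}4^{j-n}\ell(r_j^{1/4}),
$$

$$
a_n=2^n\ell_n,\qquad \varepsilon_n=\sum_{m\ge n}a_m .
$$

The sequence $\ell_n$ is nonincreasing, and $\ell_n\ge4^{-n}\ell_0$. By (H), $\sum a_n\le2\sum2^j\ell(r_j^{1/4})<\infty$. Hence

$$
\varepsilon_n\to0,\qquad p_nr_n^{1/4}\le C\ell_n. \tag{2.1}
$$

Separating $|x|\le r_n^{1/4}$ from $|x|>r_n^{1/4}$, we find $K$ such that

$$
f(x)\le K\big(\ell_n|x|^{-2}+r_n^{-1/2}\big),\qquad x\in[-1,1]^d\setminus\{0\},\quad n\ge0. \tag{2.2}
$$

The same argument works on $[-3,3]^d$. In this section, constants depend on $f$ only through $K$ and $(\ell_n)$. They may also depend on $d,T,\sigma,b,u_0$.

The $n$th block of times before $t$ is

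$$
I_n(t)=\{s\ge0:\ r_{n+1}<t-s\le r_n\}.
$$

**Lemma 2.1.** *Let $p\ge4(d+1)$ and $\Lambda\ge1$. Suppose that a field $X$ on $D_T$ satisfies $\|X(z)\|_p\le\alpha$ and $\|X(z)-X(z')\|_p\le\alpha\Lambda|z-z'|^{1/2}$. Then it has a continuous version, and, with $C=C(d,T)$,*

$$
\big\|\sup|X|\big\|_p\le C\alpha\Lambda^{2(d+1)/p},\qquad \Big\|\sup_{|z-z'|\le\delta}|X(z)-X(z')|\Big\|_p\le C\alpha\Lambda\delta^{1/4}.
$$

*Proof.* The maximum of $|X|$ over the dyadic grid of level $j$ has $L^p$ norm at most $C\alpha2^{j(d+1)/p}$. The maximal increment between neighbors of that grid has norm at most $C\alpha\Lambda2^{j(d+1)/p-j/2}$. Sum the increments, starting from $2^{-j}\asymp\Lambda^{-2}$ for the first bound and from $2^{-j}\asymp\delta$ for the second. ∎

If $p=p_n$ and $\Lambda\le Cr_n^{-c}$ for a fixed $c$, the factor $\Lambda^{2(d+1)/p}$ is bounded in $n$.

We will apply the lemma to fields of the form

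$$
X(t,x)=\int_{\{s\ge0:\ r'<t-s\le r''\}}\big(\langle\phi^z_s,dB_s\rangle+\chi^z_s\,ds\big),\qquad z=(t,x).
$$

Suppose that $\|\phi^z_s\|_{\mathcal H}$, $\|\nabla_z\phi^z_s\|_{\mathcal H}$, $\chi^z_s$ and $\nabla_z\chi^z_s$ have $L^p$ norms at most $L$ whenever $t-s>r'$. The domains of integration for $z$ and $z'$ differ by a set of length at most $2|t-t'|$. Burkholder's inequality therefore gives

$$
\|X(z)-X(z')\|_p\le C\sqrt p\,L\,|z-z'|^{1/2}. \tag{2.3}
$$

The next lemma uses the fact that different dyadic scales see disjoint time intervals. It saves a factor $\sqrt{p_n}$ over Burkholder's and Minkowski's inequalities.

**Lemma 2.2.** *Fix $t$, $n$ and an integer $i\ge0$, and put $J_i(r)=\{\rho\ge0:2^ir<t-\rho\le2^{i+1}r\}$. For $r_{n+1}<r\le r_n$, let $X_r=\int_{J_i(r)}\Theta_r(\rho)dB_\rho$ take values in a separable Hilbert space and be measurable in $r$. If $\int_{J_i(r)}\|\Theta_r(\rho)\|_{HS}^2\,d\rho\le\alpha^2$ a.s. for each $r$, then*

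$$
\Big\|\Big(\int_{r_{n+1}}^{r_n}\|X_r\|^2\frac{dr}r\Big)^{1/2}\Big\|_{p_n}\le C2^{n/2}\alpha .
$$

*Proof.* Let $X$ be a continuous Hilbert-valued martingale with scalar bracket $[X]$. By Itô's formula,

$$
(\alpha^2+[X])^{-1/2}\exp\Big(\frac{\|X\|^2}{2(\alpha^2+[X])}\Big)
$$

is a supermartingale. Hence the conditional expectation of $\exp(\|X_r\|^2/4\alpha^2)$, given the past of $J_i(r)$, is at most $\sqrt2$.

Write the integral in the statement as

$$
U=\int_{r_{n+1}}^{2r_{n+1}}\sum_{k=0}^{2^n-1}\|X_{2^kr}\|^2\frac{dr}r .
$$

For fixed $r$ the intervals $J_i(2^kr)$ are disjoint. Jensen's inequality and successive conditioning give $\mathbb E\exp(U/(4\alpha^2\log2))\le2^{2^{n-1}}$. Thus $\|U\|_{p_n/2}\le C\alpha^2(2^n+p_n)$. ∎

### 2.2. A Lamperti transform at each scale

For the rest of Section 2, assume in addition that $f$ is bounded. No constant will depend on $\sup f$. The filtration is any one for which $B$ is a cylindrical Brownian motion.

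Let $h$ be predictable with $\int_0^T\|h_s\|_{\mathcal H}^2ds\le\theta^2$ a.s., where $\theta$ is a constant. Let $v$ solve (1.1), and let $u$ solve the same equation with $dB$ replaced by $dB+h\,ds$. Both fields are continuous, since $f$ is bounded. Burkholder's inequality, (4.2), (4.3) and Gronwall's lemma give, for $p\ge2$,

$$
\sup_z\|v(z)\|_p\le C\sqrt p,\qquad \sup_z\|u(z)-v(z)\|_p\le C_p\theta. \tag{2.4}
$$

Let $\Gamma_r(x)=(4\pi r)^{-d/2}e^{-|x|^2/4r}$ and $f_D=f1_{[-1,1]^d}$. Put

$$
\kappa(r)=\int\Gamma_{2r}f_D,\qquad V(r)=\int_0^r\kappa(\rho)\,d\rho. \tag{2.5}
$$

Define the Lamperti transform and its inverse by

$$
\Psi(a)=\int_0^a\frac{da'}{\sigma(a')},\qquad \Phi=\Psi^{-1}. \tag{2.6}
$$

For $\nu\ge0$, let $\Phi_\nu$ be the convolution of $\Phi$ with the centered normal law of variance $\nu$. Put $\Psi_\nu=\Phi_\nu^{-1}$ and $S(\nu,a)=\Phi_\nu'(\Psi_\nu(a))$. Primes denote derivatives in $a$.

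Since $\Phi'=\sigma\circ\Phi$, we have $S(0,\cdot)=\sigma$ and $\inf\sigma\le S\le\sup\sigma$. The derivatives $S',S'',S'''$ are bounded uniformly in $\nu$. From $\partial_\nu\Phi_\nu=\frac12\Phi_\nu''$ we get

$$
\Psi_\nu'=\frac1S,\qquad \partial_\nu\Psi_\nu=-\tfrac12S',\qquad \partial_\nu S=\tfrac12S^2S''. \tag{2.7}
$$

This linearization of the last equation is classical [1].

For $z=(t,x)$ and $0\le s<t$, put $g^z_s=G_{t-s}(x,\cdot)$ and $u_s=u(s,\cdot)$, and define

$$
M^z_s=(g^z_s,u_s),\qquad A^z_s=S(V(t-s),M^z_s),\qquad Y^z_s=\Psi_{V(t-s)}(M^z_s).
$$

At $s=t$ these processes take the values $u(z)$, $\sigma(u(z))$ and $\Psi(u(z))$. The error made in replacing $\sigma(u_s)$ by the number $A^z_s$ is

$$
E^z_s=g^z_s\,(\sigma(u_s)-A^z_s)\in\mathcal H .
$$

The mild equation, Itô's formula and (2.7) give, with indices suppressed,

$$
\begin{aligned}
dM&=\langle g\sigma(u),dB+h\,ds\rangle+(g,b(u))\,ds,\\
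dA&=\langle\phi,dB+h\,ds\rangle+\beta\,ds,\\
dY&=\langle g+\psi,dB+h\,ds\rangle+\gamma\,ds.
\end{aligned} \tag{2.8}
$$

Here $\phi=S'g\sigma(u)$, $\psi=E/A$, and, with $\kappa=\kappa(t-s)$,

$$
\begin{aligned}
\beta&=S'\cdot(g,b(u))+\tfrac12S''\big[\langle E,g(\sigma(u)+A)\rangle-A^2(\kappa-\|g\|_{\mathcal H}^2)\big],\\
\gamma&=A^{-1}(g,b(u))+\tfrac12S'\big[\kappa-A^{-2}\|g\sigma(u)\|_{\mathcal H}^2\big].
\end{aligned}
$$

The same formulas hold for $v$, with $h=0$.

We estimate $v$ and $u-v$ together. Fix $\lambda>0$ with $\lambda\ge\theta$, and let

$$
\tau=\inf\{t:\sup_x|u(t,x)-v(t,x)|\ge\lambda\}\wedge T .
$$

For any quantity $X$ built from a solution, write

$$
\mathbf X=\big(X(v),\ \lambda^{-1}[X(u)-X(v)]\big),
$$

and put $\mathbf e=(0,1)$. Constants below do not depend on $h$, $\theta$ or $\lambda$.

For $s\le\tau$ we have $|u_s-v_s|\le\lambda$ and $|M^z_s(u)-M^z_s(v)|\le\lambda$. The formulas above then give

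$$
\begin{gathered}
|\mathbf E|+|\boldsymbol\phi|+|\phi(u)|\le Cg,\qquad \|\boldsymbol\psi\|_{\mathcal H}\le C\|\mathbf E\|_{\mathcal H},\\
|\boldsymbol\beta|+|\boldsymbol\gamma|\le C\big(\kappa+1+(g,|v|)\big),
\end{gathered} \tag{2.9}
$$

and, more precisely,

$$
|\boldsymbol\beta|\le C\big(\sqrt\kappa\,\|\mathbf E\|_{\mathcal H}+(\kappa-\|g\|_{\mathcal H}^2)+1+(g,|v|)\big). \tag{2.10}
$$

The function $(\nu,a,w)\mapsto\lambda^{-1}[S(\nu,a+\lambda w)-S(\nu,a)]$ is Lipschitz on $\{|w|\le1\}$, uniformly in $\lambda$. Therefore, for $s\le\tau\wedge t\wedge t'$,

$$
|\mathbf A^z_s-\mathbf A^{z'}_s|\le C\big(|V(t-s)-V(t'-s)|+|\mathbf M^z_s-\mathbf M^{z'}_s|\big). \tag{2.11}
$$

The same bound holds with $1/A$ in place of $A$.

### 2.3. Moment estimates under the uniform metric

Set

$$
e_n(z)=\Big(\int_{I_n(t)}1_{s\le\tau}\|\mathbf E^z_s\|_{\mathcal H}^2\,ds\Big)^{1/2}.
$$

From (2.9) and (4.2) we get $e_n\le C2^{n/2}\sqrt{\ell_n}$. The following proposition gains another factor $\sqrt{\ell_n}$.

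**Proposition 2.3.** *For all $n\ge0$ and $z\in D_T$, we have $\|e_n(z)\|_{p_n}\le C2^{n/2}\ell_n$.*

*Proof.* Let

$$
\mathcal E=\sup_{n,z}\frac{\|e_n(z)\|_{p_n}}{2^{n/2}\ell_n}.
$$

This is finite, because $e_n^2\le Cr_n\sup f$.

Fix $n$ and $z=(t,x)$. For $s\in I_n(t)$ and $y\in D$, put $r=t-s$, $s'=(s-r)_+$ and $\zeta=(s,y)$. Since $\sigma(u(s,y))=A^\zeta_s(u)$, equation (2.8) yields

$$
\mathbf E^z_s(y)=G_r(x,y)(\xi_1+\xi_2+\xi_3),
$$

where

$$
\begin{aligned}
\xi_1&=\int_{s'}^s\langle\boldsymbol\phi^\zeta_\rho-\boldsymbol\phi^z_\rho,dB_\rho\rangle+\frac{\mathbf e}\lambda\int_{s'}^s\langle\phi^\zeta_\rho(u)-\phi^z_\rho(u),h_\rho\rangle\,d\rho,\\
\xi_2&=\mathbf A^\zeta_{s'}-\mathbf A^z_{s'},\qquad\qquad \xi_3=\int_{s'}^s(\boldsymbol\beta^\zeta_\rho-\boldsymbol\beta^z_\rho)\,d\rho .
\end{aligned}
$$

*Step 1: the term $\xi_1$.* Define $\Theta_r(\rho):\mathcal H\to\mathcal H^2$ by

$$
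(\Theta_r(\rho)k)(y)=1_{\rho\le\tau}\sqrt r\,G_r(x,y)\,\langle\boldsymbol\phi^{(s,y)}_\rho-\boldsymbol\phi^z_\rho,k\rangle,
$$

with $\Theta_r=0$ for $r>t$. By Parseval's identity and (2.9), $\|\Theta_r(\rho)\|_{HS}^2$ is at most

$$
Cr\iint G_r(x,y)G_r(x,y')f(y-y')\langle g^{(s,y)}_\rho,g^{(s,y')}_\rho\rangle\,dy\,dy'+Cr\,\kappa(r)\kappa(t-\rho).
$$

By (4.4) and (4.2), its integral over $[s',s)=J_0(r)$ is at most $C\ell_n^2$. Lemma 2.2 shows that the stochastic integral in $\xi_1$ contributes at most $C2^{n/2}\ell_n$ to $\|e_n(z)\|_{p_n}$.

The same Hilbert–Schmidt bound holds with $\phi(u)$ in place of $\boldsymbol\phi$. Since $\theta\le\lambda$, the term containing $h$, multiplied by $G_r(x,\cdot)$, has $\mathcal H$ norm at most $C\ell_n/\sqrt r$. Its contribution is also at most $C2^{n/2}\ell_n$.

For the other two terms we use the seminorm

$$
\mathcal N(\xi)=\Big\|\Big(\int_{I_n(t)}1_{s\le\tau}\int_DG_r(x,y)|\xi(s,y)|^2\,dy\,\frac{ds}r\Big)^{1/2}\Big\|_{p_n}.
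$$

By (4.3), $\xi_j$ contributes at most $C\sqrt{\ell_n}\,\mathcal N(\xi_j)$ to $\|e_n(z)\|_{p_n}$. Minkowski's inequality gives

$$
\mathcal N(\xi)^2\le\int_{I_n(t)}\int_DG_r(x,y)\|1_{s\le\tau}\xi(s,y)\|_{p_n}^2\,dy\,\frac{ds}r,\qquad\text{where }\int_{I_n(t)}\frac{ds}r\le2^n. \tag{2.12}
$$

*Step 2: $\mathcal N(\xi_2)\le C\sqrt{a_n}$.* We apply (2.11). By (4.2),

$$
V(t-s')-V(s-s')\le C\ell_n\log(2+r/s).
$$

Moreover $\int_{I_n(t)}\log^2(2+r/s)\,ds/r\le C2^n$. Indeed, the logarithm is bounded for $s\ge r$, and $t/2\le r\le t$ for $s<r$. So this part satisfies the required bound.

Next put $k_\rho=g^\zeta_\rho-g^z_\rho$. The difference $\mathbf M^\zeta_{s'}-\mathbf M^z_{s'}$ equals

$$
\big(G_su_0(y)-G_tu_0(x),0\big)+\int_0^{s'}(k_\rho,\mathbf b_\rho)\,d\rho+\int_0^{s'}\langle k_\rho\boldsymbol\sigma_\rho,dB_\rho\rangle+\frac{\mathbf e}\lambda\int_0^{s'}\langle k_\rho\sigma(u_\rho),h_\rho\rangle\,d\rho .
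$$

For $\rho\le\tau$ we have $|\boldsymbol\sigma_\rho|\le C$ and $|\mathbf b_\rho|\le C(1+|v_\rho|)$.

The odd periodic extension of $u_0$ is Lipschitz. Together with (4.6) and (2.4), this bounds the first two terms on $\{s\le\tau\}$ by $C\sqrt{p_n}(|x-y|+\sqrt r)$ in $L^{p_n}$. By (2.12) and (2.1), their seminorm is at most $C\sqrt{a_n}$.

For the last two terms, split $[0,s')$ into the intervals $J_i(r)$, $i\ge1$. These are empty unless $2^ir\le T$. By (4.6),

$$
\int_{J_i(r)}\int_DG_r(x,y)\,\big\||k_\rho|\big\|_{\mathcal H}^2\,dy\,d\rho\le C\big(2^{-i}\ell_n+r\,r_n^{-1/2}\big)\le C2^{-i/4}\ell_n. \tag{2.13}
$$

The last step uses $r\,r_n^{-1/2}\le r^{1/2}\le(2^{-i}T)^{1/4}r_n^{1/4}$ and (2.1).

Apply Lemma 2.2 to the $L^2(D)^2$-valued integrals

$$
y\mapsto G_r(x,y)^{1/2}\int_{J_i(r)}1_{\rho\le\tau}\langle k_\rho\boldsymbol\sigma_\rho,dB_\rho\rangle .
$$

The $i$th piece has seminorm at most $C2^{-i/8}\sqrt{a_n}$, and we sum over $i$. The term containing $h$ obeys the same bound, by Cauchy–Schwarz and (2.13).

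*Step 3: $\mathcal N(\xi_3)\le C(1+\varepsilon_n\mathcal E)\sqrt{a_n}$.* By (2.9), (4.2) and (2.4),

$$
\Big\|1_{s\le\tau}\int_{s'}^s|\boldsymbol\beta^z_\rho|\,d\rho\Big\|_{p_n}\le C(\ell_n+r\sqrt{p_n})\le C\ell_n .
$$

For $\boldsymbol\beta^\zeta$ we use (2.10). The terms $1+(g,|v|)$ are bounded as above, and the term $\kappa-\|g\|_{\mathcal H}^2$ is controlled by (4.5). Since $[s',s)\subset\bigcup_{m\ge n}I_m(s)$, the remaining term satisfies

$$
\Big\|\int_{s'}^s1_{\rho\le\tau}\sqrt{\kappa(s-\rho)}\,\|\mathbf E^\zeta_\rho\|_{\mathcal H}\,d\rho\Big\|_{p_n}\le C\sum_{m\ge n}\sqrt{a_m}\,\|e_m(\zeta)\|_{p_m}\le C\mathcal E\varepsilon_n\sqrt{\ell_n}.
$$

Now (2.12) gives the claim.

The three steps yield

$$
\|e_n(z)\|_{p_n}\le C_1(1+\varepsilon_n\mathcal E)2^{n/2}\ell_n .
$$

Choose $n_0$ with $C_1\varepsilon_{n_0}\le1/2$. For $n<n_0$, use $e_n\le C\sqrt{a_n}$ instead. We obtain $\mathcal E\le C+\mathcal E/2$, which proves the proposition. ∎

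Write $t_N=(t-r_N)_+$ and

$$
\mathbf U_N(z)=\int_{t_N}^t1_{s\le\tau}\big(\langle\boldsymbol\psi^z_s,dB_s\rangle+\boldsymbol\gamma^z_s\,ds\big).
$$

**Proposition 2.4.** *For every countable $\mathcal D\subset D_T$ and every $N\ge0$,*

$$
\Big\|\sup_{z\in\mathcal D}|\mathbf U_N(z)|\Big\|_{p_N}\le C\varepsilon_N .
$$

*Proof.* By (2.9), (4.2) and Hölder's inequality, the integral of $\boldsymbol\gamma$ is bounded, uniformly in $z$, by

$$
C\varepsilon_N+C\sqrt{r_N}\,\big(1+\|v\|_{L^{d+2}(D_T)}\big).
$$

Here we used that $\Gamma$ has norm $C\sqrt r$ in $L^{(d+2)/(d+1)}((0,r)\times\mathbb R^d)$. By (2.4) and (2.1), this bound has $L^{p_N}$ norm at most $C\varepsilon_N$.

The stochastic integral equals $\sum_{n\ge N}\mathbf X_n(z)$, where

$$
\mathbf X_n(z)=\int_{I_n(t)}1_{s\le\tau}\langle\boldsymbol\psi^z_s,dB_s\rangle .
$$

Burkholder's inequality and Proposition 2.3 give

$$
\|\mathbf X_n(z)\|_{p_n}\le C\sqrt{p_n}\,2^{n/2}\ell_n\le Ca_n .
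$$

Recall that $\psi=g(\sigma(u)/A-1)$. For $t-s>r_{n+1}=r_n^2$ and $s\le\tau$, the bounds (4.1) and (2.11) imply

$$
|\boldsymbol\psi^z_s|+|\nabla_z\boldsymbol\psi^z_s|\le Cr_n^{-2d-2}\big(1+\|v_s\|_{L^1(D)}\big)\quad\text{on }D.
$$

By (2.3), (2.4) and (2.1),

$$
\|\mathbf X_n(z)-\mathbf X_n(z')\|_{p_n}\le Ca_nr_n^{-2d-3}|z-z'|^{1/2}.
$$

Lemma 2.1 now gives $\|\sup|\mathbf X_n|\|_{p_n}\le Ca_n$. Summing over $n\ge N$ completes the proof. ∎

**Proposition 2.5.** *For every $m<\infty$, we have $\big\|\,\|u-v\|_\infty\big\|_m\le C_m\theta$.*

*Proof.* We may assume $\theta>0$ and $m\ge4(d+1)$. Put $w_N(z)=M^z_{t_N}(u)-M^z_{t_N}(v)$, and express it through the first line of (2.8). The term containing $h$ is at most $C\theta$. To the other terms we apply (2.4), (2.3), (4.1) and Lemma 2.1. This gives

$$
\big\|\sup|w_N|\big\|_m\le C_m\theta\,r_N^{-d}. \tag{2.14}
$$

Now subtract the equations for $Y(u)$ and $Y(v)$ on $[t_N,t]$. The terms $\langle g,dB\rangle$ cancel. Since $\Phi$ and $\Psi_\nu$ are uniformly Lipschitz, on $\{t\le\tau\}$ we obtain

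$$
|u(z)-v(z)|\le C_0\big(|w_N(z)|+\lambda|\mathbf U_N(z)|+\theta\big).
$$

Let $\mathcal D$ be countable and dense, and suppose that $L=\lambda/\theta\ge\max(1,3C_0)$. On the event $\{\|u-v\|_\infty>\lambda\}$, the supremum of the left side over $z\in\mathcal D$ with $t\le\tau$ equals $\lambda$. Hence either $\sup|w_N|\ge\lambda/(3C_0)$ or $\sup_{\mathcal D}|\mathbf U_N|\ge1/(3C_0)$. By (2.14) and Proposition 2.4,

$$
\mathbb P(\|u-v\|_\infty>L\theta)\le C_m(r_N^{-d}/L)^m+(C_2\varepsilon_N)^{p_N}.
$$

For large $L$, choose $N$ with $r_N^{-2d}\le L<r_N^{-4d}$. The first term is at most $C_mL^{-m/2}$. Once $L$ is large enough that $C_2\varepsilon_N\le2^{-2dm}$, the second is at most $r_N^{2dm}\le L^{-m/2}$. Since $m$ is arbitrary, the proposition follows. ∎

## 3. Transportation inequalities

### 3.1. The main results

We return to a general covariance satisfying (H). Let $u$ be the solution of (1.1), let $P$ be its law, and let $\Psi$ be given by (2.6). Constants may depend on $d,T,f,\sigma,b,u_0$.

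**Theorem 3.1.** *Assume (C1), (C2) and (H). For every $1\le p<2$ and $0<\epsilon<1$ there are constants $C_p$ and $C_\epsilon$ such that, for all probability measures $Q$ on $L^2(D_T)$,*

$$
W_p(Q,P)\le\sqrt{2C_pH(Q|P)}, \tag{3.1}
$$

$$
W_2^2(Q,P)\le C_\epsilon\big(H(Q|P)+H(Q|P)^{1-\epsilon}\big). \tag{3.2}
$$

**Theorem 3.2.** *Assume (C1), (C2) and (H). The field $R=\Psi(u)-Z$ has a continuous version on $D_T$, and $\mathbb E\exp(c_0\|R\|_\infty^2)<\infty$ for some $c_0>0$.*

**Corollary 3.3.** *Under the same assumptions there is $c>0$ with the following property. Let $z_1,\dots,z_k\in D_T$, let $\varphi:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz for the maximum norm, and put $X=\varphi(u(z_1),\dots,u(z_k))$. Then*

$$
\mathbb P(|X-\mathbb EX|>a)\le2e^{-ca^2},\qquad a>0 .
$$

*The constant $c$ does not depend on $k$, on the points or on $\varphi$.*

**Corollary 3.4.** *Assume in addition that $f(x)\ge c|x|^{-2}|\log|x||^{-2}$ near the origin for some $c>0$, as holds for $f_q$ with $1<q\le2$. Then almost surely, for every nonempty open $O\subset D_T$,*

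$$
\operatorname*{ess\,sup}_Ou=+\infty,\qquad \operatorname*{ess\,inf}_Ou=-\infty .
$$

**Remark 3.5.** These results do not follow from upper and lower bounds on the coefficient of the noise. In the setting of Corollary 3.4, let $\xi$ be uniform on $[1,2]$ and independent of $F$. The stochastic convolution with coefficient $\xi$ is $\xi Z$, and

$$
\operatorname{Var}\big(\max_i\xi Z(z_i)\big)\ge\operatorname{Var}(\xi)\,\big(\mathbb E\max_iZ(z_i)\big)^2 .
$$

The right side is unbounded over finite sets of points. So the analogue of Corollary 3.3, and with it $T_1$, fails for $\xi Z$.

### 3.2. The proof of Theorem 3.2

*Step 1: bounded $f$.* Use Section 2 with $h=0$ and $\lambda=1$, so that $u=v$ and $\tau=T$. By (2.8), $R$ is the sum of the first component of $\mathbf U_N$ and

$$
R_N(z)=\Psi_{V(t\wedge r_N)}(M^z_{t_N})-\int_0^{t_N}\langle g^z_s,dB_s\rangle .
$$

By (2.3) and (2.4), Lemma 2.1 applies to $M^z_{t_N}$ and to the last integral, with $p=p_N$, $\alpha=C\sqrt{p_N}$ and $\Lambda=Cr_N^{-d-1}$. The map $(\nu,a)\mapsto\Psi_\nu(a)$ is Lipschitz. Together with Proposition 2.4, this gives, for every $N$ and every countable $\mathcal D$,

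$$
\Big\|\sup_{\mathcal D}|R|\Big\|_{p_N}\le C\sqrt{p_N},\qquad \mathbb E\sup_{\substack{z,z'\in\mathcal D\\|z-z'|\le\delta}}|R(z)-R(z')|\le C\varepsilon_N+\omega_N(\delta). \tag{3.3}
$$

Here $\omega_N(\delta)\to0$ as $\delta\to0$. By (4.2), the modulus of continuity of $V$, and hence $\omega_N$, depends on $f$ only through (2.2).

*Step 2: approximation.* Let $j$ be a smooth even probability density supported in the unit ball. Put $j_k=k^dj(k\,\cdot)$ and $\mathcal J_k\phi=j_k*\phi$. The noise $F^k=F\circ\mathcal J_k$ has the bounded covariance $f^k=f*j_k*j_k$. Since $j_k*|x|^{-2}\le C|x|^{-2}$, the functions $f^k$ satisfy (2.2) with a common constant.

Let $u^k$ and $Z^k$ be the corresponding solutions. The operators $\mathcal J_k$ are contractions of $\mathcal H$ and converge strongly to the identity. By (4.3), the uniformly bounded functions $m_k(z)=\mathbb E|u^k(z)-u(z)|^2$ therefore satisfy, for each $z$,

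$$
m_k(z)\le o(1)+C\int_0^t(1+\bar\kappa(t-s))\,(g^z_s,m_k(s,\cdot))\,ds,
$$

where $\bar\kappa$ is the integrable function in (4.2). Fatou's and Gronwall's lemmas give $\limsup_km_k=0$. Thus $u^k\to u$ in $L^2(\Omega)$ at each point, and in $L^2(\Omega\times D_T)$. The same holds for $Z^k\to Z$.

By Fatou's lemma, (3.3) holds for $R$. Its second bound shows that $R$ is stochastically continuous and a.s. uniformly continuous on a countable dense set. Hence $R$ has a continuous version. The first bound gives $\|\,\|R\|_\infty\|_p\le C\sqrt p$ for all $p\ge2$, which is the asserted integrability. ∎

### 3.3. The proof of Theorem 3.1

We may assume that $H=H(Q|P)\in(0,\infty)$. Take the filtration generated by $B$, and put $d\mathbb Q=\frac{dQ}{dP}(u)\,d\mathbb P$.

We use the representation in [14, Lemma 3.1], which goes back to [6]. It provides a predictable $h$ such that $\widetilde B=B-\int_0^\cdot h_s\,ds$ is a cylindrical Brownian motion under $\mathbb Q$, and

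$$
\mathbb E^{\mathbb Q}|h|^2=2H,\qquad\text{where } |h|^2=\int_0^T\|h_s\|_{\mathcal H}^2\,ds .
$$

Let $v$ solve (1.1) driven by $\widetilde B$. Under $\mathbb Q$, the pair $(u,v)$ is a coupling of $Q$ and $P$. Put $X=\|u-v\|_\infty$. We first claim that

$$
\mathbb E^{\mathbb Q}[X^m;\,|h|\le\theta]\le C_m\theta^m\qquad(\theta>0,\ 1\le m<\infty). \tag{3.4}
$$

Let $u^k$ and $v^k$ be the approximations from Section 3.2, built from $B$ and $\widetilde B$ respectively. The map $\mathcal J_k$ is an isometry from the Hilbert space of $f^k$ into $\mathcal H$. So under $\mathbb Q$ the fields $u^k,v^k$ solve the equations of Section 2.2 with covariance $f^k$ and drift $\mathcal J_k^*h$, whose norm is at most that of $h$.

Stopping the drift when $\int_0^t\|h_s\|_{\mathcal H}^2ds$ exceeds $\theta^2$ does not change $u^k$ on $\{|h|\le\theta\}$. Proposition 2.5 therefore gives (3.4) for $u^k-v^k$, uniformly in $k$. Along a subsequence, $u^k-v^k\to u-v$ in $L^2(D_T)$, $\mathbb Q$-a.s. Lower semicontinuity of $\|\cdot\|_\infty$ and Fatou's lemma prove (3.4).

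Let $\theta_j=2^j\sqrt{2H}$. Define $\Omega_0=\{|h|\le\theta_0\}$ and $\Omega_j=\{\theta_{j-1}<|h|\le\theta_j\}$ for $j\ge1$. Then $\mathbb Q(\Omega_j)\le4^{1-j}$. Hölder's inequality and (3.4) with $m=p/\epsilon$ give, for $1\le p\le2$,

$$
\mathbb E^{\mathbb Q}[X^p;\Omega_j]\le C_\epsilon\,\theta_j^p\,\mathbb Q(\Omega_j)^{1-\epsilon}\le C_\epsilon H^{p/2}\,2^{j(p-2+2\epsilon)}. \tag{3.5}
$$

For $p<2$, choose $2\epsilon<2-p$ and sum over $j$. This proves (3.1).

To prove (3.2), let $\widetilde Z$ and $\widetilde R$ be the fields associated with $v$. We have $|Z-\widetilde Z|\le V(T)^{1/2}|h|$, so Theorem 3.2 gives

$$
X\le C\big(|h|+\|R\|_\infty+\|\widetilde R\|_\infty\big).
$$

Apply the entropy inequality $\mathbb E^{\mathbb Q}\xi\le H+\log\mathbb E^{\mathbb P}e^\xi$ to $\xi=\frac{c_0}2\|R\|_\infty^21_{\{\|R\|_\infty^2>a\}}$. It yields

$$
\mathbb E^{\mathbb Q}\big[\|R\|_\infty^2;\ \|R\|_\infty^2>a\big]\le C(H+e^{-c_0a/2}).
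$$

The same bound holds for $\widetilde R$, whose law under $\mathbb Q$ is that of $R$ under $\mathbb P$. Thus, for every event $\Omega'$ and every $a\ge0$,

$$
\mathbb E^{\mathbb Q}[X^2;\Omega']\le C\big(H+a\,\mathbb Q(\Omega')+e^{-c_0a/2}\big).
$$

If $H\ge1/2$, take $\Omega'=\Omega$ and $a=0$ to get (3.2).

If $H<1/2$, take $\Omega'=\{|h|>1\}$ and $a=(2/c_0)\log(1/H)$. Since $\mathbb Q(\Omega')\le2H$, we get $\mathbb E^{\mathbb Q}[X^2;\Omega']\le CH\log(e/H)$. The complement of $\Omega'$ is covered by $\Omega_0$ and the sets $\Omega_j$ with $\theta_{j-1}<1$. Summing (3.5) over these $j$, with $p=2$, gives at most $C_\epsilon H^{1-\epsilon}$. This proves (3.2). ∎

### 3.4. The proofs of the corollaries

By (2.3) and (4.2), $Z$ is continuous in $L^2(\Omega)$. By Theorem 3.2, so is $u=\Phi(Z+R)$. The value of either field at a point is therefore the $L^2(\Omega)$ limit of its averages over shrinking neighborhoods.

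*Proof of Corollary 3.3.* The vector of averages near $z_1,\dots,z_k$ is a continuous function on $L^2(D_T)$. It is $1$-Lipschitz from the uniform metric to the maximum norm, so its law satisfies $T_1$ with the constant in (3.1). By the theorem of Bobkov and Götze [2], $T_1$ with constant $C$ implies $\mathbb Ee^{s(X-\mathbb EX)}\le e^{Cs^2/2}$ for every $1$-Lipschitz function $X$ and all real $s$. Let the neighborhoods shrink, and apply Fatou's lemma and Markov's inequality. ∎

*Proof of Corollary 3.4.* We use the theorem of Itô and Nisio [11]. Let $X$ be a separable centered Gaussian process on an interval, with continuous covariance. Then:

- its oscillation at $t$ is a deterministic number $\alpha(t)\in[0,\infty]$;
- for each $t$, $\limsup_{s\to t}X_s=X_t+\alpha(t)/2$ a.s.;
- for every $c>0$, the set $\{c\le\alpha<\infty\}$ is nowhere dense.

Fix an interior point $x$, and apply this to a separable version of $Z(\cdot,x)$. For small $\rho$ we have $G_\rho(x,y)\ge c\rho^{-d/2}$ on $|y-x|\le\sqrt\rho$. Hence, for small $r$ and $|t-t'|\ge r$,

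$$
\mathbb E|Z(t,x)-Z(t',x)|^2\ge\int_0^r\|G_\rho(x,\cdot)\|_{\mathcal H}^2\,d\rho\ge c\int_0^r\frac{d\rho}{\rho\log^2\rho}=\frac c{\log(1/r)} .
$$

Apply Sudakov's inequality to a grid of mesh $r$ and let $r\to0$. We obtain $\mathbb E\sup_{t\in J}Z(t,x)\ge c_1>0$ for every interval $J$, with $c_1$ independent of $J$.

If $\alpha(t)<\infty$, the Gaussian zero–one law and Fernique's theorem show that the supremum of $|Z(\cdot,x)|$ near $t$ is integrable. Dominated convergence then gives $\alpha(t)\ge2c_1$. Thus $\alpha\ge2c_1$ everywhere, and so $\alpha=\infty$ on a dense set. It follows that $Z(\cdot,x)$ is a.s. unbounded above on a fixed countable subset of each interval.

For each $z\in O$, the convergence of averages gives $Z(z)\le\operatorname{ess\,sup}_OZ$ a.s. Hence $\operatorname{ess\,sup}_OZ=\infty$ a.s., and by symmetry $\operatorname{ess\,inf}_OZ=-\infty$ a.s. We let $O$ run through a countable base. Since $R$ is bounded and $\Phi$ is an increasing bijection of $\mathbb R$, the same conclusions hold for $u=\Phi(Z+R)$. ∎

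## 4. Appendix

The method of images gives, for $0<r\le T+1$ and $x,y\in D$,

$$
0\le G_r(x,y)\le\Gamma_r(x-y),\qquad \sqrt r\,|\nabla_xG_r(x,y)|+r\,|\partial_rG_r(x,y)|\le C\,\Gamma_{2r}(x-y). \tag{4.1}
$$

**Lemma 4.1.** *Assume $d\ge3$ and (2.2), and put $\bar\kappa(r)=\sup_y(\Gamma_r*f_D)(y)$. Then $\|G_r(x,\cdot)\|_{\mathcal H}^2\le\kappa(r)\le\bar\kappa(r)$, the function $\bar\kappa$ is nonincreasing, and*

$$
\bar\kappa(r)\le\frac{C\ell_n}r\quad(r\le2r_n),\qquad \int_{r_{n+1}}^{r_n}\bar\kappa\le Ca_n, \tag{4.2}
$$

$$
\|G_r(x,\cdot)\xi\|_{\mathcal H}^2\le\bar\kappa(r)\int_DG_r(x,y)\xi(y)^2\,dy. \tag{4.3}
$$

*For $r\le r_n$,*

$$
\int_0^r\iint G_r(x,y)G_r(x,y')f(y-y')\langle G_\rho(y,\cdot),G_\rho(y',\cdot)\rangle\,dy\,dy'\,d\rho\le\frac{C\ell_n^2}r, \tag{4.4}
$$

$$
\int_DG_r(x,y)\Big(\int_0^r\big(\kappa(\rho)-\|G_\rho(y,\cdot)\|_{\mathcal H}^2\big)d\rho\Big)^2dy\le C\ell_n^2. \tag{4.5}
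$$

*For $2r\le\rho\le T$ and every $n$, the function $k=|G_{\rho-r}(y,\cdot)-G_\rho(x,\cdot)|$ satisfies*

$$
\|k\|_{L^1(D)}\le C\frac{|x-y|+\sqrt r}{\sqrt\rho},\qquad \|k\|_{\mathcal H}^2\le C\frac{|x-y|^2+r}{\rho}\Big(\frac{\ell_n}\rho+r_n^{-1/2}\Big). \tag{4.6}
$$

*Proof.* The first two assertions follow from (4.1) and the semigroup property of $\Gamma$. Since $d\ge3$, we have $(\Gamma_r*|\cdot|^{-2})(y)\le C/(r+|y|^2)$. Hence, for all $r>0$,

$$
(\Gamma_r*f_D)(y)\le C\Big(\frac{\ell_n}{r+|y|^2}+r_n^{-1/2}\Big). \tag{4.7}
$$

Together with (2.1), this gives (4.2). The inequality $2|\xi(y)\xi(y')|\le\xi(y)^2+\xi(y')^2$ gives (4.3).

The inner product in (4.4) is at most $(\Gamma_{2\rho}*f_D)(y-y')$. By (4.7) and (2.1), its integral over $\rho\in(0,r)$ is at most $C\ell_n\log(e+r/|y-y'|^2)$. The left side of (4.4) is therefore at most

$$
C\ell_n\int\Gamma_{2r}(y)\big(\ell_n|y|^{-2}+r_n^{-1/2}\big)\log\Big(e+\frac r{|y|^2}\Big)dy\le\frac{C\ell_n^2}r .
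$$

The last step follows by scaling, and uses $d\ge3$ again.

For (4.5), let $\delta(y)=\operatorname{dist}(y,\partial D)$. Write $\Gamma\otimes\Gamma-G\otimes G=(\Gamma-G)\otimes\Gamma+G\otimes(\Gamma-G)$. Bounding the Brownian exit probability by Doob's inequality, we get

$$
0\le\kappa(\rho)-\|G_\rho(y,\cdot)\|_{\mathcal H}^2\le2\bar\kappa(\rho)\Big(1-\int_DG_\rho(y,y')\,dy'\Big)\le\frac{C\ell_n}\rho\min\Big(1,\frac\rho{\delta(y)^2}\Big).
$$

The integral over $(0,r)$ is at most $C\ell_n(1+\log_+(r/\delta(y)^2))$. Treating the $2d$ faces of $D$ separately,

$$
\int_D\Gamma_r(x-y)\log_+^2\frac r{\delta(y)^2}\,dy\le\frac C{\sqrt r}\int_0^{\sqrt r}\log^2\frac r{s^2}\,ds\le C .
$$

This proves (4.5).

Finally, integrate the derivative bounds in (4.1) along the segment from $(\rho,x)$ to $(\rho-r,y)$. Minkowski's inequality and (4.7) then give (4.6). ∎
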